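\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\ZIMITL}{\ensuremath{\textup{MITL}_{0,\infty}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\It}[2]{{#1}^{\langle #2\rangle}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\lo}{\mathrm{lo}}

\begin{document}

\title{Model Checking of Timed Automata with Infinitesimal Delays on Several Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timed automata are commonly interpreted over super-dense time, where several steps may happen at one instant. Such steps stand for delays considered too short to matter, but short delays can accumulate.
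In this paper we study timed automata whose constraints are perturbed by small parameters $\eps_1,\dots,\eps_k$, each of which either only relaxes or only tightens the constraints it occurs in.
We prove that the truth of an \ZIMITL{} formula on the non-zeno runs is the same for all positive values with $\eps_1\le 2^{-C}$ and $\eps_{i+1}\le\eps_i^C$, where $C$ is computable from the automaton and the formula.
Deciding this truth value is PSPACE-complete, with any number and any order of relaxing and tightening parameters.
It follows that arbitrary quantifier alternation over the parameters of L/U timed automata is decidable when each parameter ranges over a bounded interval with rational end points.
The exponent $C$ cannot be fixed in advance: for every positive rational $\gamma$, it is undecidable whether an automaton with a relaxing parameter $u$ and a tightening parameter $u^\gamma$ is safe for all small $u$.
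\end{abstract}

\section{Introduction}

A verification result is a statement about a model, and timed models usually leave out the shortest delays of a system. A controller that reads a sensor, updates its state and sets an output is typically modeled as doing all three at one instant. In this paper, we ask what becomes of a real-time property when these delays are put back.

Timed automata~\cite{AD} support such modeling through their super-dense semantics. Kindermann, Junttila and Niemel\"a~\cite{KJN} extended the logic \ZIMITL~\cite{AFH} to this semantics and gave a complete bounded model checking method for it. They suggest reading simultaneous steps as steps separated by a negligible amount of time. Whether this reading is justified depends on the automaton, because delays add up along loops. Letting a step take up to $u$ time units allows timers to drift apart, which creates runs. Making a step take at least $\ell$ time units forces them apart, which removes runs. Moreover, a system may have several such bounds of very different sizes, say for a bus, a scheduler and a processor.

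We therefore consider any number of \emph{delay parameters}. Each one is either relaxing or tightening, and each atomic constraint mentions at most one of them. The constants of the formula are not perturbed. We show the following.
\begin{itemize}
\item Once each parameter is below a sufficiently high power of the previous one, the model checking verdict no longer depends on their values. Deciding this verdict is PSPACE-complete, just like ordinary model checking (Theorem~\ref{thm:main}).
\item The same complexity holds for every quantifier prefix over the parameters of an L/U automaton, provided that they range over bounded intervals with rational end points (Corollary~\ref{cor:lu}). In particular, one can decide whether a property holds on every sufficiently fast platform whose steps have some positive minimum duration.
\item If a tightening parameter is tied to a relaxing one by $\ell=u^\gamma$, for any fixed positive rational $\gamma$, then safety for all small $u$ is undecidable (Theorem~\ref{thm:undec}).
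\end{itemize}
The difficulty is that gains and losses of time must be added with opposite signs, which in general suffices to simulate counter machines. We show that, on separated scales, such a sum can be replaced by its most significant term, as in a parity condition, if loops are accelerated separately for each scale.

Previous work on robustness mostly perturbs all constraints in one direction. Enlargement by a single parameter was studied for safety in~\cite{Puri,DDMR} and for a fragment of metric temporal logic in~\cite{BMR}, and an explicit threshold for $\omega$-regular properties was given in~\cite{BMS}. Shrinking and sampling were studied in~\cite{SBM,AKY}, and a logic in which zero-time steps last one infinitesimal in~\cite{FMMR}. L/U automata were introduced in~\cite{HRSV}; the emptiness and universality questions of~\cite{HRSV,BL,ALR} are quantifier prefixes without alternation. A single parameter used in both directions is known to cause undecidability~\cite{Miller}. We are not aware of a previous decision procedure for arbitrary alternations of relaxing and tightening scales.

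Our method builds on the algebraic approach to the limitedness of distance automata~\cite{Leung,Simon94,Kirsten} and on stabilization monoids~\cite{Col13}. Closest in spirit is Colcombet's magnitude logic~\cite{ColMag}, which compares sizes of sets in finite words with bounds of several orders of magnitude. Here we have signed sums, paths that move both ways along the word, and infinite runs, and we obtain polynomial separation and a tight complexity bound. The latter uses a theorem of Jecker~\cite{Jecker}, in the way it was used for flow problems in~\cite{GMT}. All proofs are given in the appendix.

\section{Timed Automata with Delay Parameters}

Let $X$ be a finite set of clocks and let $\eps_1,\dots,\eps_k$ be parameters, $k\ge1$. Each parameter has a sign $\sigma_i$. It is \emph{relaxing} if $\sigma_i=+1$ and \emph{tightening} if $\sigma_i=-1$. An \emph{atom} is of the form
\[
x\prec n+\pi \qquad\text{or}\qquad x\succ n-\pi ,
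\]
where $x\in X$, ${\prec}\in\{<,\le\}$, ${\succ}\in\{>,\ge\}$, $n\in\mathbb{Z}$ is given in binary, and $\pi\in\{0,\sigma_1\eps_1,\dots,\sigma_k\eps_k\}$. The atom is \emph{exact} if $\pi=0$. A \emph{clock constraint} is a conjunction of atoms.

A \emph{timed automaton} $\A$ has finitely many locations, one of them initial, an invariant for each location, and finitely many edges, each with a guard and a set of clocks to be reset. Guards and invariants are clock constraints. For a valuation $\eps$ of the parameters, $\A[\eps]$ is the automaton obtained by substituting these values. Its runs start with all clocks zero and are infinite sequences of time elapse steps and instantaneous discrete steps, as in~\cite{KJN}. Any finite number of discrete steps may happen at one instant. We only consider \emph{non-zeno} runs, in which time diverges.

A valuation $\eps$ is \emph{$C$-separated} if
\[
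0<\eps_1\le 2^{-C}\quad\text{and}\quad 0<\eps_{i+1}\le\eps_i^{\,C}\ \text{ for } 1\le i<k .
\]

\begin{example}\label{ex:step}
A zero-time step is modeled by resetting a clock $z$ and entering a location with the invariant $z\le0$. To let the step take between $\ell$ and $u$ time units, we use the invariant $z\le u$ and the guard $z\ge\ell$ instead. Here $u$ is relaxing and $\ell$ is tightening. All other constraints may stay exact.
\end{example}

\begin{example}\label{ex:reg}
A clock that is reset once in every time unit stores a number in $[0,1]$, namely the phase of its resets. Postponing the reset by a step guarded with $z\le u$ adds at most $u$ to this number. We call this a \emph{weak increment}. The guard $z\ge\ell$ gives a \emph{strong increment}, which adds at least $\ell$. Consider a loop that starts with phases $P=P'=0$, increments $P$ weakly and $P'$ strongly, and exits when $P=1$. It can exit iff $\lceil 1/u\rceil\ell\le1$. Thus it cannot exit in the zero-time model, it can if $\ell$ is much smaller than $u$, and it cannot if $u$ is much smaller than $\ell$.
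\end{example}

Observe that a tightening parameter is not the same as a strict inequality. A phase can be incremented forever with the guard $z>0$, but not with $z\ge\ell$ for any $\ell>0$.

\section{The Logic \ZIMITL}

Formulas are built from propositions on locations with Boolean connectives and the strict until operators $\mathbf{U}_{\bowtie n}$, where $n\in\mathbb{N}$ is given in binary and ${\bowtie}\in\{<,\le,\ge,>\}$. We use the super-dense semantics of~\cite{KJN}. A run defines a linear order of time-stamped points, with one point for every state it passes through. The formula $\phi\,\mathbf{U}_{\bowtie n}\,\psi$ holds at a point if $\psi$ holds at a later point whose distance in time is $\bowtie n$, and $\phi$ holds at all points strictly in between. We write $\A[\eps]\models\phi$ if $\phi$ holds at the first point of every non-zeno run.

All we need about the logic is the following consequence of the encoding in~\cite{KJN}. We call an automaton \emph{succinct} if its locations and edges have descriptions of polynomial size that can be recognized in polynomial time.

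\begin{lemma}\label{lem:obs}
For $\A$ and $\phi$ there is a succinct timed automaton $\B$ with the same parameters, polynomially many clocks, no invariants and a set of accepting edges, such that for all $\eps$ we have $\A[\eps]\not\models\phi$ iff $\B[\eps]$ has a non-zeno run taking accepting edges infinitely often.
\end{lemma}

We call such a run of $\B[\eps]$ \emph{accepting}.

\section{Encoding of Timed Runs}

We now remove the exact constants by keeping the integer parts of time stamps in the discrete state. What remains are difference constraints between fractional parts, which we represent by graphs.

Let $V$ be a set of $d$ \emph{ports}, including $\bot$ and $\top$. A \emph{tile} is a directed graph whose vertices are a left and a right copy of each port. Its arcs have labels from $\{0,\lambda_1,\dots,\lambda_k\}$. Every tile has $0$-arcs from both copies of $\top$ to all vertices and from all vertices to both copies of $\bot$. Given a word $w$ of tiles, we obtain the graph $G(w)$ by identifying the right ports of each tile with the left ports of the next. Its \emph{outer ports} are the left ports of the first tile and the right ports of the last.

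Under a valuation $\eps$, an arc labeled $0$ has weight $0$ and an arc labeled $\lambda_i$ has weight $\sigma_i\eps_i$. An \emph{$\eps$-solution} of $w$ is a map $p$ from the vertices of $G(w)$ to $[0,1]$ such that
\begin{itemize}
\item $p$ is $0$ on the copies of $\bot$ and $1$ on the copies of $\top$, and
\item $p(v')\le p(v)+g$ for every arc from $v$ to $v'$ of weight $g$.
\end{itemize}
A \emph{tile system} $\T$ is a finite automaton whose edges carry tiles. It is \emph{solvable at $\eps$} if it accepts a non-empty finite word that has an $\eps$-solution.

\begin{lemma}\label{lem:tiles}
For $\B$ as in Lemma~\ref{lem:obs} there is a succinct tile system $\T$ with polynomially many ports and the following property. For each $\eps\in(0,1/4]^k$ there are valuations $\eps'$ and $\eps''$, within a factor of $4$ of $\eps$ in every coordinate, such that
(i) if $\B[\eps]$ has an accepting run, then $\T$ is solvable at $\eps'$, and
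(ii) if $\T$ is solvable at $\eps''$, then $\B[\eps]$ has an accepting run.
\end{lemma}

Intuitively, a word accepted by $\T$ is a lasso of $\B$. The run obtained from it need not be periodic, as strict guards may force time stamps to converge.

\section{Evaluation of Tile Systems in the Limit}

\subsection{Labels and Profiles}

Let $\Lambda=\{\infty,\lambda_1,\dots,\lambda_k,0\}$, listed from the most to the least \emph{significant} label. Let $a\oplus b$ be the more significant of $a$ and $b$. We also order $\Lambda$ by $\le$ according to the weights $\sigma_i\eps_i$ for $\eps_1>\dots>\eps_k>0$, with $\infty$ as the largest element. Thus the tightening labels are the negative ones. This is the reward order of parity games~\cite{VJ}. The operation $\oplus$ is associative, commutative, idempotent and monotone with respect to $\le$.

The label of a walk is the $\oplus$-sum of the labels of its arcs, and $0$ for the empty walk. A graph is \emph{consistent} if no cycle has a negative label. The \emph{profile} of a consistent graph with left and right ports is the matrix that gives, for each ordered pair of outer ports, the least label of a walk between them, or $\infty$ if there is none. This label is attained by a simple path, because removing a non-negative cycle does not increase the label. An inconsistent graph has the profile \emph{fail}.

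We view a profile as a graph with one arc for each finite entry. The product of two profiles is the profile of the graph obtained by gluing them, and \emph{fail} is absorbing. By splitting walks at the shared ports, one sees that the profile of a glued graph is the product of the profiles of its parts. Hence the product is associative. It is also monotone in the entrywise order, with \emph{fail} as the least element.

\subsection{Iteration}

Let $E\ne\mathit{fail}$ be an idempotent profile and let $0\le m\le k$. The labels $\lambda_1,\dots,\lambda_m$ are \emph{heavy} at level $m$, and the other finite labels are \emph{light}. Let $D$ be the profile of the graph formed by the light arcs of $E$, and let $\omega\ge1$ be the least exponent for which $D^\omega$ is idempotent. We define
\[
\It{E}{m}=E\,D^\omega E .
\]
Note that $\It{E}{0}=E$. The \emph{folded graph} of $E$ is obtained by identifying the two copies of each port. We say that $E$ is \emph{$m$-safe} if no cycle of its folded graph has a label that is both negative and heavy at level $m$.

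Intuitively, $\It{E}{m}$ describes repeating a word so often that weights on the first $m$ scales add up to more than one, while those on the remaining scales stay negligible. A path that keeps using heavy relaxing arcs then no longer constrains anything. Safety says that no path accumulates heavy tightening weight instead.

\begin{lemma}\label{lem:idem}
The profile $F=\It{E}{m}$ is not \emph{fail}, and it satisfies $FF=EF=FE=F$.
\end{lemma}

\begin{example}
In Example~\ref{ex:reg}, the loop has a left-to-right arc of weight $u$ for $P$ and a right-to-left arc of weight $-\ell$ for $P'$. If $u=\eps_1$ and $\ell=\eps_2$, iteration at level $1$ is safe and removes the first arc, so that $P$ can move from $0$ to $1$. If $\ell=\eps_1$ and $u=\eps_2$, removing that arc requires level $2$, which is not safe.
\end{example}

The \emph{derivable} triples of a tile system $\T$ are generated by the following rules, where the resulting profile must not be \emph{fail}:
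\begin{itemize}
\item an edge from $q$ to $q'$ whose tile has profile $M$ gives $(q,M,q')$;
\item $(q,M,q')$ and $(q',M',q'')$ give $(q,MM',q'')$;
\item $(q,E,q)$ gives $(q,\It{E}{m},q)$ if $1\le m\le k$ and $E$ is idempotent and $m$-safe.
\end{itemize}
We call $\T$ \emph{limit solvable} if some triple $(q,M,q')$ is derivable in which $q$ is initial, $q'$ is final, and the entry of $M$ from the left $\bot$ to the left $\top$ is $\infty$. This notion does not refer to any values of the parameters.

\subsection{Soundness and Completeness of the Evaluation}

Let $Q$ be the set of states of $\T$ and define
\begin{align*}
N&=|Q|^2(k+2)^{4d^2}+1, & H&=12N^2,\\
c&=16dN, & C_0&=12H\lceil\log_2(ckH)\rceil .
\end{align*}

\begin{lemma}\label{lem:sound}
If $\T$ is limit solvable, then it is solvable at every $C_0$-separated valuation.
\end{lemma}

\begin{lemma}\label{lem:complete}
If $\T$ is solvable at some $C_0$-separated valuation, then it is limit solvable.
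\end{lemma}

There are exponentially many triples, but only polynomially many iterations ever need to be nested. This gives the following bound.

\begin{lemma}\label{lem:pspace}
Limit solvability of the tile system of Lemma~\ref{lem:tiles} can be decided in space polynomial in the size of $\A$ and $\phi$.
\end{lemma}

\section{Model Checking}

We can now state our main result.

\begin{theorem}\label{thm:main}
Given a timed automaton $\A$ with relaxing and tightening parameters $\eps_1,\dots,\eps_k$ and an \ZIMITL{} formula $\phi$, one can compute a number $C$, at most exponential in the size of the input, such that $\A[\eps]\models\phi$ holds either for all $C$-separated $\eps$ or for none. Deciding which is the case is PSPACE-complete. Both $k$ and the signs of the parameters are part of the input.
\end{theorem}

Thus any complete method for ordinary timed automata, such as the bounded model checking of~\cite{KJN}, settles all $C$-separated valuations when it is applied to the single rational valuation $\eps_i=2^{-C^i}$. These constants are very large to write down, and the polynomial-space procedure avoids them. When the property fails, a derivation provides one pattern of nested loops that yields a counter-example for every $C$-separated valuation. Only the numbers of repetitions depend on the values.

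The order of the scales corresponds to the order of quantifiers. In an \emph{L/U automaton}~\cite{HRSV}, each parameter occurs only in upper bounds or only in lower bounds. We consider the form in which the parametric atoms are $x\prec n+p$ and $x\succ n+p$.

\begin{corollary}\label{cor:lu}
Let $\A$ be an L/U automaton with parameters $p_1,\dots,p_k$, and let $I_1,\dots,I_k$ be non-empty bounded real intervals with rational end points, each end being open or closed. For $\mathsf{Q}_i\in\{\exists,\forall\}$ and an \ZIMITL{} formula $\phi$, deciding
\[
\mathsf{Q}_1 p_1\in I_1\ \cdots\ \mathsf{Q}_k p_k\in I_k:\ \A[p]\models\phi
\]
is PSPACE-complete.
\end{corollary}

For the steps of Example~\ref{ex:step}, the prefix $\exists u\in(0,1]\ \forall\ell\in(0,1]$ asks whether the zero-time model can be implemented correctly on every sufficiently fast platform, whatever its minimum step duration is.

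\section{Polynomially Related Scales}

One might hope that a fixed separation, such as $\ell=u^2$ or $\ell=u^{100}$, is enough to make the problem decidable. This is not the case.

\begin{theorem}\label{thm:undec}
Fix a positive rational $\gamma$. Consider timed automata whose only non-exact atoms are $z\le u$ and $z\ge\ell$. It is undecidable whether there is a $u_0>0$ such that a given location is unreachable whenever $0<u<u_0$ and $\ell=u^\gamma$. For $\gamma\ge1$ this holds even if the two atoms always occur together.
\end{theorem}

Intuitively, nested loops of weak increments force a run to be long, and nested loops of strong increments force it to be short. The nesting depths can be chosen so that the two bounds meet, and then all increments are exact. Together with Theorem~\ref{thm:main}, this shows that $C$ must depend on the automaton. It also shows that if $\ell$ is a function of $u$ with $\log\ell/\log u\to\infty$ as $u\to0$, the problem is in PSPACE, although it is undecidable for every constant rational ratio of the logarithms.

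\section{Conclusions}

In this paper, we have shown that the validity of the zero-time abstraction can be decided in polynomial space when the neglected delays are one-sided and lie on sufficiently separated scales. This holds for any number of scales, and no fixed polynomial separation can replace the one computed from the input. We have not implemented the procedure, and we have not tried to minimize the exponent $C$. We also leave open what happens for $\ell=u^\gamma$ with irrational $\gamma$.

\begin{thebibliography}{99}
\bibitem{AD} R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theor. Comput. Sci.}, vol.~126, 1994.
\bibitem{KJN} R.~Kindermann, T.~Junttila, and I.~Niemel\"a, ``Bounded model checking of an MITL fragment for timed automata,'' in \emph{ACSD}, 2013. Full version: arXiv:1304.7209.
\bibitem{AFH} R.~Alur, T.~Feder, and T.~A. Henzinger, ``The benefits of relaxing punctuality,'' \emph{J. ACM}, vol.~43, 1996.
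\bibitem{Puri} A.~Puri, ``Dynamical properties of timed automata,'' \emph{Discrete Event Dyn. Syst.}, vol.~10, 2000.
\bibitem{DDMR} M.~De~Wulf, L.~Doyen, N.~Markey, and J.-F. Raskin, ``Robust safety of timed automata,'' \emph{Formal Methods Syst. Des.}, vol.~33, 2008.
\bibitem{BMR} P.~Bouyer, N.~Markey, and P.-A. Reynier, ``Robust analysis of timed automata via channel machines,'' in \emph{FoSSaCS}, 2008.
\bibitem{BMS} P.~Bouyer, N.~Markey, and O.~Sankur, ``Robust model-checking of timed automata via pumping in channel machines,'' in \emph{FORMATS}, 2011.
\bibitem{SBM} O.~Sankur, P.~Bouyer, and N.~Markey, ``Shrinking timed automata,'' \emph{Inf. Comput.}, vol.~234, 2014.
\bibitem{AKY} P.~A. Abdulla, P.~Kr\v{c}\'al, and W.~Yi, ``Sampled semantics of timed automata,'' \emph{Log. Methods Comput. Sci.}, vol.~6, 2010.
\bibitem{FMMR} L.~Ferrucci, D.~Mandrioli, A.~Morzenti, and M.~Rossi, ``A metric temporal logic for dealing with zero-time transitions,'' in \emph{TIME}, 2012.
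\bibitem{HRSV} T.~Hune, J.~Romijn, M.~Stoelinga, and F.~Vaandrager, ``Linear parametric model checking of timed automata,'' \emph{J. Log. Algebr. Program.}, vol.~52--53, 2002.
\bibitem{BL} L.~Bozzelli and S.~La~Torre, ``Decision problems for lower/upper bound parametric timed automata,'' \emph{Formal Methods Syst. Des.}, vol.~35, 2009.
\bibitem{ALR} \'E.~Andr\'e, D.~Lime, and O.~H. Roux, ``Reachability and liveness in parametric timed automata,'' \emph{Log. Methods Comput. Sci.}, vol.~18, 2022.
\bibitem{Miller} J.~S. Miller, ``Decidability and complexity results for timed automata and semi-linear hybrid automata,'' in \emph{HSCC}, 2000.
\bibitem{Leung} H.~Leung, ``On the topological structure of a finitely generated semigroup of matrices,'' \emph{Semigroup Forum}, vol.~37, 1988.
\bibitem{Simon94} I.~Simon, ``On semigroups of matrices over the tropical semiring,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~28, 1994.
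\bibitem{Kirsten} D.~Kirsten, ``Distance desert automata and the star height problem,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~39, 2005.
\bibitem{Col13} T.~Colcombet, ``Regular cost functions, part I: Logic and algebra over words,'' \emph{Log. Methods Comput. Sci.}, vol.~9, 2013.
\bibitem{ColMag} T.~Colcombet, ``Magnitude monadic logic over words and the use of relative internal set theory,'' in \emph{LICS}, 2013.
\bibitem{Jecker} I.~Jecker, ``A Ramsey theorem for finite monoids,'' in \emph{STACS}, 2021.
\bibitem{GMT} H.~Gimbert, C.~Mascle, and P.~Totzke, ``Optimal sequential flows,'' arXiv:2511.13806, 2025.
\bibitem{VJ} J.~V\"oge and M.~Jurdzi\'nski, ``A discrete strategy improvement algorithm for solving parity games,'' in \emph{CAV}, 2000.
\bibitem{Simon90} I.~Simon, ``Factorization forests of finite height,'' \emph{Theor. Comput. Sci.}, vol.~72, 1990.
\end{thebibliography}

\appendix

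\subsection{Proof of Lemma~\ref{lem:obs}}

Lemmas~2, 4 and~5 of~\cite{KJN}, applied to $\neg\phi$, give a symbolic transition system with linearly many Boolean variables, clocks and fairness conditions. It reads a trace one interval at a time, where an interval is either a single point or open. Every trace it accepts satisfies $\neg\phi$, and every trace satisfying $\neg\phi$ is accepted after its open intervals have been suitably subdivided. Subdividing a trace of $\A[\eps]$ gives another such trace, so we take the synchronous product with $\A$.

A step of the product compares clocks with constants at the two ends of an interval, tests the length of the interval, and resets clocks. We simulate it by two edges, one at each end, which guess and check the outcomes of the comparisons. An additional clock measures the length and ensures that the next step starts at once. Both edges also check the invariant of $\A$, which suffices by convexity. A clock that the encoding initializes above all its constants is flagged as large until its first reset. Finally, the usual counter turns the fairness conditions into one set of accepting edges. \hfill$\blacksquare$

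\subsection{Proof of Lemma~\ref{lem:tiles}}

Add to $\B$ a clock $x_0$ that is reset on every edge. We record a run as its sequence of edges, with a \emph{tick} inserted at each positive integer time, before all edges taken at that time.

\emph{An automaton on infinite words.} The ports are $\bot$, $\top$ and the clocks. The port of a clock stands for the fractional part of the time of its last reset. A state holds a location of $\B$ and, for each clock, the number of ticks since its last reset. These numbers are capped at two more than the largest absolute value of a constant. We express equalities by pairs of $0$-arcs.

The first tile equates all clock ports with $\bot$. The tile of a tick equates the two copies of every port. In the tile of an edge, let $f$ be the right copy of $x_0$, which stands for the fractional part of the current time. The right copy of a clock is equated with $f$ if the clock is reset, and with its left copy otherwise. If there was no tick since the previous edge, a $0$-arc leads from $f$ to the left copy of $x_0$.

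A clock $x$ with $r$ ticks since its reset has the value $r+f-x_L$, where $x_L$ is its left copy. Hence every atom of the guard can be written as
\[
s-t\prec e+\pi,\qquad \{s,t\}=\{f,x_L\},\quad e\in\mathbb{Z}.
\]
Since $s,t\in[0,1)$ and $|\pi|<1$, the following cases arise. The first two include all atoms on clocks whose tick count is capped.
\begin{itemize}
\item If $e\ge2$, or $e=1$ and $\pi\ge0$, the atom is true.
\item If $e\le-2$, or $e=-1$ and $\pi\le0$, the atom is false, and the edge is omitted.
\item If $e=0$, we add an arc from $t$ to $s$, labeled $0$ if $\pi=0$ and $\lambda_i$ if $\pi=\sigma_i\eps_i$.
\item If $e=-1$ and $\pi=\eps_i$, the atom says $s+(1-t)\prec\eps_i$. We add the arcs $\bot\to s$ and $t\to\top$, both labeled $\lambda_i$.
\item If $e=1$ and $\pi=-\eps_i$, the atom says $\eps_i\prec(1-s)+t$. We add one of the arcs $\top\to s$ and $t\to\bot$, labeled $\lambda_i$. The choice is nondeterministic.
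\end{itemize}
We call \emph{strict} the $0$-arcs that come from strict exact atoms, and the $0$-arcs from $\top$ to clock ports. The state also records which right ports are joined by a walk of $0$-arcs in the graph read so far, and which by such a walk through a strict arc. Transitions that close a cycle of $0$-arcs through a strict arc are omitted. An infinite word is accepted if it has infinitely many ticks and infinitely many accepting edges.

\emph{The tile system.} The system $\T$ reads a finite path $w_1w_2$ of this automaton, such that $w_1$ starts in the initial state and $w_2$ is a cycle containing a tick and an accepting edge. It remembers the state between $w_1$ and $w_2$. A second set of ports copies the port values at that position and carries them along, and a last tile equates them with the values after $w_2$. Thus a solution of the finite word gives a solution of the accepted infinite word $w_1w_2w_2\cdots$. Clearly $\T$ is succinct.

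\emph{Proof of (i).} The fractional parts in an accepting run of $\B[\eps]$ satisfy all arcs once the tightening parameters are halved. In the last case above, we choose the arc whose summand is at least $\eps_i/2$. Strict arcs hold strictly, so no transition of the word is omitted. Obtain $\eps'$ by rounding the relaxing values up, and the halved tightening values down, to powers of two. We still have a solution. All weights, as well as $0$ and $1$, are multiples of $\delta=\min_i\eps'_i$, so rounding the solution down to multiples of $\delta$ gives a solution with finitely many values. Two positions of the word then have the same state and the same port values, with a tick and an accepting edge between them. Hence $\T$ is solvable at $\eps'$.

\emph{Proof of (ii).} Let $\eps''_i=\eps_i/4$ for relaxing and $\eps''_i=2\eps_i$ for tightening parameters. Let $p$ be an $\eps''$-solution of an accepted infinite word. Number its vertices $v_1,v_2,\dots$, and let $\rho(v)$ be the sum of $2^{-j}$ over all $v_j$ reachable from $v$ by $0$-arcs. Then $\rho$ does not increase along $0$-arcs. It decreases along strict arcs, because these lie on no cycle of $0$-arcs. Rescale $\rho$ affinely so that $\rho(\bot)=0$ and $\rho(\top)=1$; its values then lie in $[0,1]$.

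Put $p'=(1-\kappa)p+\kappa\rho$ with $\kappa=\min_i\eps_i/8$. This map satisfies all $0$-arcs, and the strict ones strictly. Along a relaxing $\lambda_i$-arc it increases by at most $\eps_i/4+\kappa<\eps_i/2$. Along a tightening one it decreases by at least $2\eps_i(1-\kappa)-\kappa>\eps_i$. So every atom holds under $\eps$. Take each edge at the time $p'(f)$ plus the number of preceding ticks. These times are non-decreasing and diverge, and they define an accepting run of $\B[\eps]$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:idem}}

We have $D\ge E$, so $D^\omega\ge E$ and $F\ge E$. In particular, $F$ is not \emph{fail}. The equations $EF=FE=F$ follow from $EE=E$. In $FF=ED^\omega ED^\omega E$, replacing the middle $E$ by $D^\omega$ shows $FF\le F$. Replacing the second $D^\omega$ by $E$ shows $FF\ge F$. \hfill$\blacksquare$

\subsection{Estimates for sums of weights}

Fix a $C_0$-separated $\eps$ and put $\eta_i=\eps_i^{-1/(4H)}$. The choice of $C_0$ gives $\eta_1\ge(ckH)^3$, $\eta_{i+1}\ge\eps_i^{-3}$, and $\eps_j^{1/2}\le\eps_i^2$ for $j>i$. Therefore
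\begin{gather}
\eps_i^{-1}\ge\eta_i\ge c+1,\qquad \eta_{i+1}>\lceil\eps_i^{-2}\rceil, \label{eq:sep1}\\
\sum_{j>i}\eps_j^{1/2}\le\frac{\eps_i}{2H},\qquad \sum_{j}\eps_j^{1/2}\le\frac1H. \label{eq:sep2}
\end{gather}
For $0\le h\le H$ let
\[
\beta_h(i)=\eps_i\eta_i^{2h}\le\eps_i^{1/2},\qquad
\alpha_h(i)=\eps_i\Bigl(1-\frac{h}{2H}\Bigr)\ge\frac{\eps_i}{2}.
\]
We define upper and lower estimates for labels by
\[
\begin{array}{c|cc}
a & \up_h(a) & \lo_h(a)\\ \hline
\lambda_i\text{ relaxing} & \beta_h(i) & \alpha_h(i)\\
\lambda_i\text{ tightening} & -\alpha_h(i) & -\beta_h(i)\\
0 & 0 & 0\\
\infty & \text{not used} & 2-h/H
\end{array}
\]
For $h=0$ and finite labels, both estimates equal the weight. They become weaker as $h$ grows. By~\eqref{eq:sep2} they are monotone in $a$, and they lie strictly between $-1$ and $1$ for finite $a$.

\begin{lemma}\label{lem:sum}
Let $h<H$ and $a=a_1\oplus\dots\oplus a_n$.
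(i) If $a$ is finite and each relaxing $\lambda_j$ occurs at most $c\eta_j$ times among the $a_t$, then $\sum_t\up_h(a_t)\le\up_{h+1}(a)$.
(ii) If each tightening $\lambda_j$ occurs at most $c\eta_j$ times, then $\sum_t\lo_h(a_t)\ge\lo_{h+1}(a)$.
\end{lemma}
\begin{IEEEproof}
The case $a=0$ is trivial. In (i), the occurrences of a relaxing $\lambda_j$ contribute at most $c\eta_j\beta_h(j)\le\beta_{h+1}(j)\le\eps_j^{1/2}$. Let $a=\lambda_i$. By~\eqref{eq:sep2}, the labels less significant than $a$ contribute at most $\eps_i/(2H)$. If $\lambda_i$ is tightening, the sum is thus at most $-\alpha_h(i)+\eps_i/(2H)=-\alpha_{h+1}(i)$. If it is relaxing, the sum is at most $(c\eta_i+1)\beta_h(i)\le\beta_{h+1}(i)$. For finite $a$, part (ii) is the same with signs reversed. For $a=\infty$, the sum is at least $2-h/H-1/H$ by~\eqref{eq:sep2}.
\end{IEEEproof}

In particular, both parts apply to every sum of at most $c$ terms.

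\subsection{Soundness proof (Lemma~\ref{lem:sound})}

There are fewer than $N$ triples, so every derivable triple has a derivation of height at most $N$. We turn a derivation into a word. An edge gives its tile, a product gives the concatenation, and an iteration at level $m$ turns $w$ into $w^n$ with $n=\lceil\eps_m^{-2}\rceil$. A derivation of $(q,M,q')$ thus gives a word $w$ that $\T$ can read from $q$ to $q'$.

We claim that if the height is $t$ and $h=2t+1$, then $G(w)$ has no cycle of negative weight, and every walk between outer ports $v$ and $v'$ has weight at least $\lo_h(M[v,v'])$. It suffices to consider simple cycles and simple paths. For a single tile these have at most $2d$ arcs, and the claim follows from Lemma~\ref{lem:sum}(ii) and monotonicity.

In the inductive steps, let $h$ be an index for which the claim holds for the parts. A cycle inside one part is covered by the induction hypothesis. We split any other simple cycle or path at the outer ports of the parts into \emph{passages}, each of which lies in one part. We label each passage with the corresponding entry of the profile of that part, possibly $\infty$. Its weight is at least $\lo_h$ of this label.

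\emph{Product.} There are at most $3d$ passages. The $\oplus$-sum of their labels is at least $0$ for a cycle, since the product is not \emph{fail}, and at least $M[v,v']$ for a path. Lemma~\ref{lem:sum}(ii) gives the claim.

\emph{Iteration.} Let $M=\It{E}{m}$. Consider a simple cycle or path in $G(w^n)$, and let $a$ be the $\oplus$-sum of the labels of its at most $d(n+1)$ passages. The passages form a walk on $V$ when the copies of each port are identified. Decompose this walk into simple cycles and at most one simple path, which we call \emph{pieces}. A piece has at most $d$ passages, so its weight is at least $\lo_{h+1}$ of its label.

As $E$ is $m$-safe, only the path piece can have a tightening label $\lambda_j$ with $j\le m$. For $j>m$, the number of pieces labeled $\lambda_j$ is at most $d(n+1)\le c\eta_j$ by~\eqref{eq:sep1}. So Lemma~\ref{lem:sum}(ii) applies to the pieces, and to any subset of them. In particular, the total weight is at least $\lo_{h+2}(a)$. For a cycle we have $a\ge0$, because $E^n=E$ is not \emph{fail}, and we are done. For a path we are done if $a=\infty$. Otherwise there are two cases.
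\begin{itemize}
\item Among the copies $2,\dots,n-1$ of $w$ there are $\omega$ consecutive ones in which the path has no heavy passage. The passages then form a walk in a graph with profile $E^iD^\omega E^j=M$, where $i,j\ge1$. Hence $a\ge M[v,v']$, as required.
\item Otherwise there are at least $\lfloor(n-2)/\omega\rfloor$ heavy passages. As $\omega\le N$ and $n\ge c$, at least $n/(2dN)=8n/c$ cycle pieces have a heavy label. By safety these labels are relaxing, so each such piece weighs at least $\eps_m/2$. Together they weigh at least $4/(c\eps_m)\ge4$. The other pieces weigh at least $-1$ in total. The path therefore weighs at least $3$, which exceeds every value of $\lo_{h+2}$.
\end{itemize}
This proves the claim.

Now take a derivation witnessing limit solvability. Its word $w$ is accepted, and $G(w)$ has no negative cycle. For the first copies of $\bot$ and $\top$, all walks from $\bot$ to $\top$ weigh at least $1$ and all walks from $\top$ to $\bot$ weigh at least $-1$. Adding an arc $\bot\to\top$ of weight $1$ and an arc $\top\to\bot$ of weight $-1$ therefore creates no negative cycle. The distance from $\bot$ in the resulting graph is an $\eps$-solution. \hfill$\blacksquare$

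\subsection{Completeness proof (Lemma~\ref{lem:complete})}

Let $S$ be the semigroup of all triples $(q,M,q')$ with $M\ne\mathit{fail}$, together with a zero that results from failing or non-matching products. We have $|S|\le N$. For an idempotent $e=(q,E,q)$ put $\It{e}{m}=(q,\It{E}{m},q)$, and let iteration fix the zero.

Recall that $s\le_{\mathcal J}s'$ if $s$ is obtained by multiplying $s'$ on the left and on the right by possibly empty products. In a finite semigroup, distinct idempotents with $ef=fe=f$ satisfy $f<_{\mathcal J}e$. Thus, by Lemma~\ref{lem:idem},
\begin{equation}\label{eq:drop}
\It{e}{m}=e\quad\text{or}\quad \It{e}{m}<_{\mathcal J}e .
\end{equation}

Let $\theta_i=\eta_i$ if $\eps_i$ is relaxing and $\theta_i=\eps_i^{-2}$ if it is tightening. By~\eqref{eq:sep1}, $c<\theta_1<\dots<\theta_k$. A \emph{graded tree} for a non-empty sequence over $S$ is an ordered tree with this sequence as its leaves, whose inner nodes are of two kinds. A \emph{product node} has two children, and its value is the product of their values. An \emph{iteration node} has $n\ge3$ children with the same idempotent value $e$, and its value is $\It{e}{m}$, where $m$ is the number of thresholds $\theta_i\le n$.

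The next lemma adapts a standard argument~\cite{Simon94,Col13} to several thresholds.

\begin{lemma}\label{lem:tree}
Every non-empty sequence over $S$ has a graded tree of height at most $N(9N+2)$.
\end{lemma}
\begin{IEEEproof}
By Simon's theorem~\cite{Simon90}, every such sequence has a tree of height at most $9N$ of the same form, except that iteration nodes have the value $e$. We show by induction on $j$ that the sequences over an ideal $I$ with $j$ $\mathcal J$-classes have graded trees of height at most $j(9N+2)$.

Let $I'$ be $I$ without one maximal $\mathcal J$-class. It is an ideal, possibly empty. Call a contiguous subsequence \emph{dropping} if it has a graded tree of height at most $9N$ with value in $I'$. If a sequence has no dropping subsequence, then its Simon tree is a graded tree. Otherwise, a lowest node with $\It{e}{m}\ne e$ would give a dropping subsequence by~\eqref{eq:drop}.

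Now repeatedly cut off the shortest prefix that contains a dropping subsequence. Such a block consists of a possibly empty part without dropping subsequences, followed by a dropping one. So it has a graded tree of height at most $9N+1$ with value in $I'$. Apply the induction hypothesis to the values of the blocks, if there are any. The remainder of the sequence has no dropping subsequence, and we attach its tree, if it is non-empty, by one product node.
\end{IEEEproof}

Let $w$ be an accepted word with an $\eps$-solution. In $G(w)$, every closed walk has weight at least $0$, every walk has weight at least $-1$, and every walk from $\bot$ to $\top$ has weight at least $1$. Take a graded tree as in Lemma~\ref{lem:tree} for the triples of the edges along an accepting path.

Consider a node of height $t$ that spans the factor $w'$, and let $h=t+1\le H$. We claim that its value is a derivable triple $(q,M,q')$, and that each finite entry $M[v,v']$ has a \emph{witness}, that is, a walk from $v$ to $v'$ in $G(w')$ of weight at most $\up_h(M[v,v'])$.

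\emph{Leaves and product nodes.} At a leaf consider the tile, whose arcs are their own witnesses. At a product node consider the two glued profiles. In both cases, a simple cycle or path has at most $3d$ arcs. We replace the arcs by their witnesses and apply Lemma~\ref{lem:sum}(i). A cycle with a negative label would give a closed walk of negative weight, so the profile is not \emph{fail}. Simple paths of least label give the required witnesses.

\emph{Iteration nodes.} Let there be $n$ children with value $(q,E,q)$, whose witnesses satisfy the claim with index $h-1$. Let $m$ be the level of the node.

We first show that $E$ is $m$-safe. Otherwise the folded graph has a simple cycle with a tightening label $\lambda_i$, $i\le m$. Then $n\ge\theta_i=\eps_i^{-2}$. Starting at the middle boundary between the children, follow this cycle repeatedly through the chain of $n$ copies of $E$. Each arc moves by at most one boundary, so at least $n/(4d)$ rounds fit into the chain. The witnesses of one round weigh at most $\up_h(\lambda_i)\le-\eps_i/2$. We obtain a walk of weight at most $-1/(8d\eps_i)\le-2$, a contradiction. So the value of the node is derivable.

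It remains to find witnesses. If $m=0$, consider the chain of $n$ copies of $E$, which has profile $E$. If $m\ge1$, then $n>c\ge\omega+2$, and we write $n=1+\omega r+r'$ with $r\ge1$ and $1\le r'\le\omega$. We then consider the chain consisting of one copy of $E$, $\omega r$ copies of the graph of its light arcs, and $r'$ copies of $E$. Its profile is $\It{E}{m}$.

In either chain, a finite entry of the profile is the label of a simple path. This path has at most $(\omega+3)d\le c$ heavy arcs. For a relaxing $\lambda_j$ with $j>m$, it has at most $d(n+1)\le c\eta_j$ arcs with that label, because $n<\theta_j=\eta_j$. Replacing each arc by its witness in the corresponding child and applying Lemma~\ref{lem:sum}(i) proves the claim.

At the root, a finite entry from $\bot$ to $\top$ would have a witness of weight less than $1$, which is impossible. So $\T$ is limit solvable. \hfill$\blacksquare$

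\subsection{Proof of Lemma~\ref{lem:pspace}}

We may remove from a derivation all iterations with $\It{E}{m}=E$. By~\eqref{eq:drop}, which also holds in the semigroup of profiles, the arguments of $t$ nested iterations then form a chain
\[
E_1>_{\mathcal J}E_2>_{\mathcal J}\dots>_{\mathcal J}E_t
\]
of idempotent profiles other than \emph{fail}. We show that $t$ is polynomial in $d$ and $k$.

Put $F_1=E_1$. Given an idempotent $F_i$ that is $\mathcal J$-equivalent to $E_i$, write $E_{i+1}=AF_iB$ with $A$ and $B$ possibly empty, and put $F_{i+1}=F_iBE_{i+1}AF_i$. This is idempotent, and it is $\mathcal J$-equivalent to $E_{i+1}$ because $AF_{i+1}B=E_{i+1}$. The $F_i$ are thus distinct, and $F_iF_j=F_{\max(i,j)}$ for all $i$ and $j$.

A profile has four $d\times d$ blocks: left-to-left, right-to-right, left-to-right and right-to-left. Since $F_{i+1}=F_iF_{i+1}=F_{i+1}F_i$, the entries of the first two blocks can only decrease with $i$. So these blocks change at most $2d^2(k+1)$ times.

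Consider a stretch of the chain on which they are constant. Let $Z$ be the matrix of least labels of walks on $V$ made of arcs from these two blocks. Let $X_i$ be the left-to-right block of $F_i$. We multiply $d\times d$ matrices using $\min$ and $\oplus$. Splitting a walk at the shared ports shows that the left-to-right block of $F_iF_j$ is $X_iZX_j$. Hence the matrices $Y_i=X_iZ$ satisfy $Y_iY_j=Y_{\max(i,j)}$. If $Y_i=Y_{i+1}$, then $X_{i+1}=Y_{i+1}X_i=Y_iX_i=X_i$. The same reasoning applies to the right-to-left blocks. So at each step of the stretch, one of two sequences of the form $(Y_i)$ changes its value.

Map a matrix $Y$ to the relation on $V\times\Lambda$ that relates $(v,a)$ to $(v',b)$ iff $a\oplus Y[v,v']\le b$. By monotonicity of $\oplus$, this is an injective morphism into the Boolean matrices of dimension $n=d(k+2)$. Jecker~\cite{Jecker} proves that a sequence of distinct $n\times n$ Boolean matrices with $B_iB_j=B_{\max(i,j)}$ has length $O(n^2)$. Each stretch therefore has length $O(d^2k^2)$, and $t=O(d^4k^3)$.

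A nondeterministic procedure now generates the triples derivable with at most $t$ nested iterations. It guesses a sequence of factors and stores only their running product. Each factor is either an edge of $\T$, or the safe iteration of a triple obtained by a recursive call with $t-1$. Triples have polynomial size. Products, safety and the power $D^\omega$ can be computed in polynomial space, and the recursion depth is polynomial. Savitch's theorem completes the proof. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lu}}

Construct $\T$ by Lemmas~\ref{lem:obs} and~\ref{lem:tiles}, and let $C=2C_0$. This number is at most exponential in the size of the input. Let $\eps$ be $C$-separated. Every valuation within a factor of $4$ of $\eps$ is $C_0$-separated, since $4\eps_1\le2^{-C_0}$ and $4\eps_i^{2C_0}\le(\eps_i/4)^{C_0}$. If $\A[\eps]\not\models\phi$, then $\T$ is solvable at $\eps'$, and so it is limit solvable by Lemma~\ref{lem:complete}. If $\T$ is limit solvable, then it is solvable at $\eps''$ by Lemma~\ref{lem:sound}, and so $\A[\eps]\not\models\phi$. The verdict is thus independent of $\eps$, and Lemma~\ref{lem:pspace} decides it in polynomial space. Hardness already holds for reachability without parameters~\cite{AD}. This proves the theorem.

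For the corollary, first scale time so that all end points are integers. The set of runs is monotone in each parameter. Hence so is the truth of $\A[p]\models\phi$, and quantifying over other parameters preserves this. Each quantifier is therefore decided at one end of its interval. If that end is closed, we substitute the end point. If it is open, we write the parameter as the end point plus or minus a small $\eps_i>0$. All atoms containing $\eps_i$ are then relaxed by it, or all are tightened. By monotonicity, the quantified statement is true iff its body is true for all sufficiently small $\eps_i$, and false iff the body is false for all sufficiently small $\eps_i$.

Number the remaining parameters from the outermost quantifier to the innermost. Each may be chosen arbitrarily small after the previous ones, so the sentence has the truth value given by Theorem~\ref{thm:main}. \hfill$\blacksquare$

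\subsection{Proof of Theorem~\ref{thm:undec}}

\emph{Registers.} We first make Example~\ref{ex:reg} precise. The automaton has clocks $r$ and $z$, and one clock $x$ for each register. Round $n$ occupies the time interval $[n,n+1]$ and executes one instruction. During a round, each register \emph{fires} exactly once, resetting its clock. The location records which registers have fired. The round ends with an edge that has the guard $r=1$, resets $r$, and is available only after all registers have fired. A register that fires at time $n+p$ has the value $p\in[0,1]$.

A register keeps its value by firing under the guard $x=1$. It is cleared by firing under $r=0$, which all registers do in round $0$. For an increment, an edge with the guard $x=1$ resets $z$. The register then fires under $z\le u$ for a weak increment, or under $z\ge\ell$ for a strong one. The guard $x=1\wedge r=1$ tests for the value $1$. Two registers are compared when the first of them fires: the clock of the other is then $1$ if the values are equal, and less than $1$ otherwise. We can thus run any finite nondeterministic program with these instructions.

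\emph{Laps.} Write $\gamma=a/b$ with positive integers $a$ and $b$, so that $\ell^{-b}=u^{-a}$. Take a deterministic two-counter machine. We represent its counters by the differences $P_1-P_2$ and $P_3-P_4$ of four registers. A counter is incremented by weakly incrementing its first register and decremented by weakly incrementing its second. It is tested for zero by comparing the two.

A \emph{lap} clears these registers, simulates the machine until it halts, and then weakly increments each $P_j$ until it equals $1$. We call an increment of some $P_j$ a \emph{move}. A lap has at least $4/u$ moves, with equality only if every move adds exactly $u$. In that case the simulation is faithful.

We enclose the lap in $a-1$ nested loops. Each loop clears a register of its own, increments it weakly once per repetition, and exits only when it equals $1$. After the outermost loop the program enters the target location. Reaching it takes at least $u^{-(a-1)}$ laps, and so at least $4u^{-a}$ moves. Equality is possible only if all laps are faithful.

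\emph{The budget.} At the same time, the program nondeterministically groups its moves into blocks of level $1$, these into blocks of level $2$, and so on up to level $b$. The location ensures that there are at most four blocks of level $b$. A register $R_j$ is cleared at the start of each block of level $j$, and it is strongly incremented once for each member of that block. As $R_j\le1$, a block has at most $1/\ell$ members. So there are at most $4\ell^{-b}=4u^{-a}$ moves.

If the target is reachable for some $0<u<1$, the two bounds meet. All laps are then faithful, and the machine halts. Conversely, suppose it halts. For any sufficiently large integer $n$, let $u=n^{-b}$ and $\ell=n^{-a}$. Let every weak increment add exactly $u$ and every strong increment exactly $\ell$, and give every block exactly $n^a$ members. This run makes $4n^{ab}$ moves and reaches the target.

Hence the target is unreachable for all small $u$ iff the machine does not halt. If $\gamma\ge1$, then $\ell\le u$, and the run just described also satisfies $\ell\le z\le u$ at every increment. So both atoms may be imposed on all increments. \hfill$\blacksquare$

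\end{document}
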